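# Exact Learning-Rate Thresholds for Imitative Hybrid Learning and Their Application in Network Security

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study hybrids of the three imitative schemes in the learning framework of Zhu, Tembine and Başar. The games are finite, with any number of players, payoffs in $[0,1]$, independent states and random sleep modes. The learning rates are deterministic and common to all players. They satisfy the usual summability conditions and a regularity condition that holds for power laws. We show that two explicit inequalities on the rates are necessary and sufficient for almost sure convergence to a single Nash equilibrium in every weighted potential game. If either fails, a player can settle on a strictly dominated action with positive probability, in some cases while trying the better action infinitely often. A hybrid can satisfy the inequalities at rates for which all three pure schemes fail. In a Bernoulli version of a network security game, we find the threshold at which the weighted imitative scheme passes from lock-in to convergence of weighted time averages.

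## 1 INTRODUCTION

A player who observes only her own payoffs has to estimate the value of each action while deciding how often to use it. Combined distributed payoff and strategy reinforcement learning (CODIPAS-RL) [17] performs both tasks at once, with a payoff learning rate $\nu_t$ and a strategy learning rate $\lambda_t$. In its hybrid form, the strategy update is drawn at random from a list of schemes. Three of these are imitative: the Bush–Mosteller scheme $\mathcal L_1$, the imitative Boltzmann–Gibbs (B-G) scheme $\mathcal L_3$, and the weighted imitative B-G scheme $\mathcal L_4$. The other two aim at perturbed equilibria and are not considered here.

The analysis in [17] passes to ordinary differential equations (ODEs). Theorem 14.1 there states that the estimates become correct when $\lambda_t/\nu_t\to0$. Theorem 14.3 and Lemma 14.2 state convergence to equilibria under $\mathcal L_1$ and $\mathcal L_4$ in Lyapunov and potential games. This paper asks how far such conclusions extend from the ODEs to the random iterates.

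The difficulty is that an estimate is revised only when its action is played. An underestimated action loses probability, which delays the correction of its estimate. The ODE with exact payoffs does not see this race. We determine which learning rates win it.

### 1.1 Related Work

The closest result is due to Lamberton, Pagès and Tarrès [9], for $\mathcal L_1$ with one player and two Bernoulli actions. With $\lambda_t=c/(t+c)$, the worse action, of mean $v$, is a possible limit exactly when $cv>1$. Boundary limits of reinforcement learning in games are studied in [8, 14]. The trap in which a good action is never tried again, condition (T2) below, comes from this literature. These models have no payoff estimates, so the second threshold $\tau$ below does not arise in them. Premature commitment is also known for Boltzmann exploration [3] and stochastic policy gradients [12].

In [5], exponential weights are shown to converge almost surely to an equilibrium in potential games, using importance weighting and explicit exploration. The estimates in [10] are also importance weighted. The estimates in [4] are not, but the smoothed best response used there keeps all probabilities away from zero. The schemes studied here have neither safeguard.

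Our proof of convergence to a point follows the Łojasiewicz method [1], developed for stochastic algorithms in [2, 16]. The link between replicator dynamics, regret and time averages is classical [7]. Two-time-scale stochastic approximation, as used in [17], does not by itself give the results below, because it requires the fast variables to be uniformly stable. Infinite exploration, the standard requirement in [15], also turns out to be insufficient.

### 1.2 Contribution

We obtain the following for hybrids of $\mathcal L_1,\mathcal L_3,\mathcal L_4$ with constant weights, under a regular schedule of rates (Definition 2).

- We decide which pure profiles are limits with positive probability, apart from cases of equality, in every game whose realized payoffs can always be near zero (Theorems 1 and 2).
- We give a necessary and sufficient condition for almost sure convergence to an equilibrium in all weighted potential games, including degenerate ones (Theorem 5).
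- We show that a hybrid can be safe when each pure scheme is unsafe. We also show that a safe learner who does not use $\mathcal L_1$ cannot discard any action faster than $t^{-1/2}$, up to a factor $t^{o(1)}$ (Corollaries 1 and 2).

To our knowledge, no necessary and sufficient condition was previously known for $\mathcal L_3$, $\mathcal L_4$ or their hybrids.

### 1.3 Organization of the Paper

Section 2 describes the game and Section 3 the learning process. Section 4 contains the main results, and Section 5 applies them to network security. Section 6 concludes. The standard facts that we use are stated in the Appendix, and Table 1 lists the notation.

**Table 1. Notation, with the player index omitted**

| Symbol | Meaning |
|---|---|
| $x_t,\ a_t,\ r_t$ | Mixed strategy, action and observed payoff in slot $t$ |
| $u_t,\ \hat u_t$ | True and estimated payoff vectors |
| $v_t,\ z_t$ | Mean payoff $x_t\cdot u_t$ and error $\hat u_t-u_t$ |
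| $w_1,w_3,w_4$ | Probabilities of using $\mathcal L_1,\mathcal L_3,\mathcal L_4$ |
| $p$ | Probability of being active, $w_1+w_3+w_4$ |
| $\Lambda_t$ | Cumulative rate $\sum_{k<t}\lambda_k$ |
| $\sigma,\tau$ | Critical exponents of the rates |

## 2 N-PERSON GAME

Player P$i$, $1\le i\le N$, has a finite set $\mathcal A_i$ of at least two actions. The states $s_0,s_1,\dots$ are i.i.d. In slot $t$, P$i$ draws an action $a_{i,t}$ from her mixed strategy $x_{i,t}$, and she is active with probability $p_i>0$. Let $B_t$ be the set of active players. An active player observes only her payoff
$$r_{i,t}=U_i(s_t,B_t,\mathbf a_t)\in[0,1].$$
The function $U_i$ may ignore the actions drawn by sleeping players.

The *expected game* has payoffs $\mathbb U_i(\mathbf a)=\mathbb E[U_i(s,B,\mathbf a)\mid i\in B]$, extended multilinearly. An *equilibrium* means a Nash equilibrium of the expected game. We write $u_{i,t}(a)=\mathbb U_i(a,\mathbf x_{-i,t})$.

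**Definition 1.** The game is

- *noisy* if $\mathbb P(U_i(s,B,\mathbf a)<\eta\mid i\in B)>0$ for all $i$, $\mathbf a$ and $\eta>0$;
- a *weighted potential game* if, for some function $\Phi$ and constants $\kappa_i>0$, each $\mathbb U_i-\kappa_i\Phi$ is independent of P$i$'s action;
- *strategically zero-sum* if $N=2$ and, for some matrix $A$ and constants $\kappa_i>0$, $\mathbb U_1-\kappa_1A$ is independent of P1's action and $\mathbb U_2+\kappa_2A$ is independent of P2's action.

Bernoulli payoffs with means below one give a noisy game. In every noisy game, all expected payoffs are below one.

## 3 LEARNING IN THE GAME

### 3.1 Learning Schemes

We omit the index $i$ when discussing one player. In each slot she uses $\mathcal L_1,\mathcal L_3,\mathcal L_4$ with probabilities $w_1,w_3,w_4$, and otherwise sleeps. Given the past $\mathcal F_t$, the state, the choices of scheme and the actions are all independent. A sleeping player changes nothing. An active player sets
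$$\hat u_{t+1}(a)=\hat u_t(a)+\nu_t\mathbf 1_{\{a_t=a\}}\big(r_t-\hat u_t(a)\big)$$
and applies one of the following updates:
$$
\begin{aligned}
\mathcal L_1:\quad x_{t+1}(a)&=x_t(a)+\lambda_t r_t\big(\mathbf 1_{\{a_t=a\}}-x_t(a)\big),\\
\mathcal L_3:\quad x_{t+1}(a)&=(1-\lambda_t)x_t(a)+\lambda_t\frac{x_t(a)e^{\hat u_t(a)/\epsilon}}{\sum_b x_t(b)e^{\hat u_t(b)/\epsilon}},\\
\mathcal L_4:\quad x_{t+1}(a)&=\frac{x_t(a)(1+\lambda_t)^{\hat u_t(a)}}{\sum_b x_t(b)(1+\lambda_t)^{\hat u_t(b)}}.
\end{aligned}
$$
Here $\mathcal L_1$ has reference level zero and is normalized by the payoff bound one. The weights and the temperature $\epsilon>0$ may differ between players. Initial strategies have full support and initial estimates lie in $[0,1]$. The updates preserve both properties.

### 3.2 Learning Rates

A *schedule* is a deterministic sequence of rates $\lambda_t,\nu_t\in(0,1)$, common to all players, such that

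- **(C1)** $\sum\lambda_t^2<\infty$ and $\sum\nu_t^2<\infty$;
- **(C2)** $\sum\lambda_t=\sum\nu_t=\infty$.

Its critical exponents are
$$\sigma=\sup\Big\{\delta\ge0:\sum_t e^{-\delta\Lambda_t}=\infty\Big\},\qquad 
\tau=\sup\Big\{\delta\ge0:\sum_t \nu_te^{-\delta\Lambda_t}=\infty\Big\}.$$
Thus $0\le\tau\le\sigma\le\infty$. Comparison with an integral gives, for every $\eta>0$,
$$\sum_{k\ge t}\lambda_ke^{-\eta\Lambda_k}=O(e^{-\eta\Lambda_t}).\tag{1}$$

**Definition 2.** A schedule is *regular* if $\Lambda_t^{-1}\log(1/\lambda_t)$ and $\Lambda_t^{-1}\log(\nu_t/\lambda_t)$ have limits in $[0,\infty]$. By (1) and (C2), these limits are then $\sigma$ and $\tau$.

For example, let
$$\lambda_t=c(t+t_0)^{-\beta},\qquad \nu_t=(t+t_0)^{-\alpha},\qquad \alpha,\beta\in(\tfrac12,1],\tag{2}$$
with $t_0$ large enough that the rates are below one. This schedule is regular. If $\beta<1$, then $\sigma=\tau=0$. If $\beta=1$, then $\sigma=1/c$ and $\tau=(1-\alpha)/c$.

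For each player define
$$\psi(d)=w_3(1-e^{-d/\epsilon})+w_4d,\qquad F(v)=w_1v+\psi(v),\qquad G(v,u)=F(v)-w_1u.$$
To interpret these functions, suppose that play has settled at payoff $v$ and that an action with true payoff $u$ has estimate zero. Its probability decays like $e^{-F(v)\Lambda_t}$ while it is not played. Occasional plays, rewarded by $\mathcal L_1$, lower the exponent to $G(v,u)$. The condition that will turn out to be exact is

- **(C3)** $\ \sigma\ge w_1+\psi(1)\ $ and $\ \tau\ge\psi(1)$.

## 4 MAIN RESULTS

We write $\mathbb E_t$ for expectation given $\mathcal F_t$. The positive constants $C$ and $c_0$ may change between lines. They do not depend on $t$, but in pathwise arguments they may depend on the sample path.

### 4.1 Growth rates and payoff estimates

Put
$$\Gamma(x,q)(a)=w_3\left(\frac{e^{q(a)/\epsilon}}{\sum_bx(b)e^{q(b)/\epsilon}}-1\right)+w_4\big(q(a)-x\cdot q\big),$$
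$$f_t(a)=\Gamma(x_t,\hat u_t)(a)-w_1v_t,\qquad g_t(a)=f_t(a)+w_1u_t(a).$$
Every strategy update has the form
$$x_{t+1}(a)=x_t(a)\big(1+\lambda_tY_t(a)\big)+\lambda_tr_t\mathbf 1_{\{\mathcal L_1\text{ is used},\ a_t=a\}},\tag{3}$$
where $-1\le Y_t(a)\le C$, and $Y_t(a)=-r_t$ under $\mathcal L_1$. Expanding $\mathcal L_4$ in $\lambda_t$ gives, with deterministic error bounds,
$$\mathbb E_tY_t(a)=f_t(a)+O(\lambda_t),\qquad \mathbb E_tx_{t+1}(a)=x_t(a)\big(1+\lambda_tg_t(a)+O(\lambda_t^2)\big).\tag{4}$$
The estimates satisfy
$$\hat u_{t+1}(a)=\hat u_t(a)+p\nu_tx_t(a)\big(u_t(a)-\hat u_t(a)\big)+\nu_t\xi_t(a),\tag{5}$$
where $\mathbb E_t\xi_t(a)=0$ and $\mathbb E_t\xi_t(a)^2\le1$.

**Lemma 1.** *Almost surely, the following hold for every player and action.*

*(a) The sequence $\log x_t(a)-\sum_{k<t}\lambda_kf_k(a)$ is bounded below.*

*(b) If $w_1=0$ or $\sum_t\lambda_t^2/x_t(a)<\infty$, then $\log x_t(a)-\sum_{k<t}\lambda_kg_k(a)$ converges. For a regular schedule, the series is finite whenever $x_t(a)\ge e^{-\delta\Lambda_t}$ eventually for some $\delta<\sigma$.*

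*Proof:* On $[-\sup_t\lambda_t,\infty)$ we have $|\log(1+\zeta)-\zeta|\le C\zeta^2$.

For (a), discard the last term of (3) and apply (A1) to $\zeta_t=\lambda_tY_t(a)$, using (4) and (C1).

For (b), apply (A1) to $\zeta_t=x_{t+1}(a)/x_t(a)-1$. This variable satisfies
$$\mathbb E_t\zeta_t=\lambda_tg_t(a)+O(\lambda_t^2),\qquad \mathbb E_t\zeta_t^2\le C\lambda_t^2\big(1+w_1/x_t(a)\big).$$
Under the last hypothesis, $\lambda_t/x_t(a)\le e^{-\eta\Lambda_t}$ eventually for some $\eta>0$, so (1) applies. ■

**Lemma 2.** *Almost surely, the following hold for every player and action.*

*(a) If $u_t(a)\to u$ and $\sum_t\nu_tx_t(a)=\infty$, then $\hat u_t(a)\to u$.*

*(b) If the schedule is regular and $0<\delta<\tau$, then*
$$\sum_{k\ge t}\lambda_kx_k(a)|z_k(a)|=O(e^{-\delta\Lambda_t/2}),\tag{6}$$
$$\sum_k\lambda_k|z_k(a)|\,\mathbf 1_{\{x_k(a)\ge e^{-\delta\Lambda_k}\}}<\infty.\tag{7}$$

*Proof:* We omit the argument $a$.

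For (a), the tails $m_t=\sum_{k\ge t}\nu_k\xi_k$ exist and tend to zero by (A1). By (5), $q_t=\hat u_t+m_t$ satisfies
$$q_{t+1}=q_t+p\nu_tx_t(u_t+m_t-q_t).$$
This recursion averages terms tending to $u$, with weights of infinite sum. Hence $q_t\to u$.

For (b), every strategy moves by $O(\lambda_t)$ in one slot, so $|u_{t+1}-u_t|\le C\lambda_t$. Therefore
$$\mathbb E_tz_{t+1}^2\le z_t^2-2p\nu_tx_tz_t^2+C(\nu_t^2+\lambda_t).$$
Multiply by the decreasing sequence $e^{-\eta\Lambda_t}$, take expectations and sum. By (1) and (C1), $\sum e^{-\eta\Lambda_t}\nu_tx_tz_t^2<\infty$ almost surely for every $\eta>0$.

If $\delta'+\eta<\tau$, regularity gives $\lambda_te^{\delta'\Lambda_t}\le\nu_te^{-\eta\Lambda_t}$ eventually. Hence
$$\sum_t\lambda_te^{\delta'\Lambda_t}x_tz_t^2<\infty\qquad\text{for every }\delta'<\tau.$$
The Cauchy–Schwarz inequality and (1) now give (6) with $\delta'=\delta$, and (7) with any $\delta'\in(\delta,\tau)$. ■

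### 4.2 Possible limits of the learning process

**Theorem 1.** *Assume that the schedule is regular or that no player uses $\mathcal L_1$. Almost surely on the event that $\mathbf x_t$ converges, the following holds at the limit for each player. All actions in her support have the same payoff $v$, and every action with payoff $u>v$ satisfies*
$$F(v)\ge\sigma\quad\text{or}\quad G(v,u)\ge\tau.$$

*Proof:* Fix a convergent path on which Lemmas 1 and 2 hold. Let $x^*$ and $u^*$ be the limits of $x_t$ and $u_t$, and put $v=x^*\cdot u^*$.

If $x^*(a)>0$, then $\hat u_t(a)\to u^*(a)$ by Lemma 2(a). For such $a$, $g_t(a)$ therefore tends to
$$(w_1+w_4)\big(u^*(a)-v\big)+w_3\big(e^{u^*(a)/\epsilon}/Z-1\big),\qquad Z=\sum_bx^*(b)e^{u^*(b)/\epsilon}.$$
By Lemma 1(b) and (C2), this limit is zero. The expression is strictly increasing in $u^*(a)$, so $u^*$ is constant on the support and equals $v$ there. Consequently, for every action $b$,
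$$\Gamma(x_t,\hat u_t)(b)=-\psi\big(v-\hat u_t(b)\big)+o(1)\ge-\psi(v)+o(1).\tag{8}$$

Suppose that $u=u^*(b)>v$, $F(v)<\sigma$ and $G(v,u)<\tau$. Lemma 1(a) and (8) give $x_t(b)\ge e^{-(F(v)+o(1))\Lambda_t}$. Thus Lemma 1(b) applies to $b$. Together with (8), it improves the bound to
$$x_t(b)\ge e^{-(G(v,u)+o(1))\Lambda_t}.$$
Since $G(v,u)<\tau$, we get $\sum\nu_tx_t(b)=\infty$, and hence $\hat u_t(b)\to u$. Then
$$g_t(b)\to w_1(u-v)-\psi(v-u)>0.$$
Lemma 1(b) now gives $\log x_t(b)\to\infty$, which is impossible. ■

The next theorem is the converse for pure profiles. It needs no regularity.

**Theorem 2.** *Let $\mathbf a^*$ be a pure profile of a noisy game. For a deviation $b\ne a_i^*$ of P$i$, write $v=\mathbb U_i(\mathbf a^*)$ and $u=\mathbb U_i(b,\mathbf a^*_{-i})$. Assume that every deviation of every player satisfies one of*
$$\textbf{(T1)}\ \ u<v,\qquad\textbf{(T2)}\ \ F(v)>\sigma,\qquad\textbf{(T3)}\ \ G(v,u)>\tau.$$
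*Then, from every initial condition and for every $\eta_0>0$, the following event has positive probability: $\mathbf x_t\to\mathbf a^*$, and the estimates of all deviations satisfying (T2) or (T3) eventually stay below $\eta_0$.*

*Proof:* Each of the three conditions implies $v>0$. Assign one type to each deviation $b$, using (T1) only if the other two fail. Choose an exponent $\delta_b$ and a ceiling $h_b$ as follows.

| Type | Exponent | Ceiling |
|---|---|---|
| (T1) | $0<\delta_b<w_1(v-u)+\psi(v-u)$ | $h_b=u$ |
| (T2) | $\sigma<\delta_b<F(v)$ | $h_b=0$ |
| (T3) | $\tau<\delta_b<G(v,u)$ | $h_b=0$ |

In all cases $\delta_b<F(v)$. Call a state *good* if, for every player and all her actions $a$ and deviations $b$,
$$x(a^*)\ge1-\eta,\qquad |u_t(a)-\mathbb U_i(a,\mathbf a_{-i}^*)|\le\eta,\qquad \hat u(a^*)\ge v-3\eta,\qquad \hat u(b)\le h_b+3\eta.$$
In a good state, $\Gamma(x,\hat u)(b)\le-\psi(v-h_b)+O(\eta)$. We may therefore fix $\eta<\eta_0/3$ so small that, in good states,
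$$g_t(b)\le-\delta_b-\eta\ \text{ for types (T1), (T3)},\qquad f_t(b)\le-\delta_b-\eta\ \text{ for type (T2)}.\tag{9}$$
We also require $2\eta<v$ and $w_1v+\psi(v-\eta)>\delta_b$ for all deviations.

*Step 1: Reaching the trap.* We claim that, for every $\mu>0$ and all large $T$, the following holds with positive probability for all players and deviations:
$$\hat u_T(a^*)\ge v-\eta,\qquad \hat u_T(b)\le\eta,\qquad x_T(b)\le\mu e^{-\delta_b\Lambda_T}.\tag{10}$$

Take the deviations one at a time. Consider a slot in which the owner of $b$ is active, plays $b$ and receives less than $\eta/2$, while the others play $\mathbf a^*_{-i}$. Such a slot has positive conditional probability and changes the estimate of no other deviation. By (C2), finitely many such slots bring $\hat u(b)$ below $\eta$. Hence, with positive probability, all deviations have estimates at most $\eta$ at some fixed time $T_0$.

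From $T_0$ on, consider the auxiliary process in which $\mathbf a^*$ is always played. The estimates of deviations stay fixed, and $\hat u_t(a^*)\to v$ by the argument of Lemma 2(a). For large $t$, an update multiplies $x(b)/x(a^*)$ by at most $1-c_0\lambda_t$ under $\mathcal L_3$ or $\mathcal L_4$, and by at most $1-\lambda_tr_t$ under $\mathcal L_1$. Since $v>0$, (A1) and (C2) give $x_t(a^*)\to1$. Applying (A1) to (3), whose last term now vanishes, gives
$$\frac{\log x_t(b)}{\Lambda_t}\longrightarrow-w_1v-\psi\big(v-\hat u_{T_0}(b)\big)<-\delta_b.$$
Thus (10) holds in the auxiliary process with probability tending to one as $T\to\infty$. The true process reproduces an auxiliary path up to time $T$ with the positive likelihood $\prod_{T_0\le t<T}\prod_ix_{i,t}(a_i^*)$. This proves the claim.

*Step 2: Staying in the trap.* Condition on a history satisfying (10), and put $m_t(a)=\sum_{T\le k<t}\nu_k\xi_k(a)$. Let $T^*$ be the first time $t\ge T$ at which one of the following fails:

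1. $x_t(b)\le\sqrt\mu\,e^{-\delta_b\Lambda_t}$ for all deviations;
2. $|m_t(a)|\le\eta$ for all actions;
3. no deviation of type (T2) has been drawn during $[T,t)$.

For small $\mu$, all states before $T^*$ are good. The first two requirements follow from condition 1. For the estimates, (5) shows that $q_t=\hat u_t-m_t$ satisfies
$$q_{t+1}(a)=q_t(a)+p\nu_tx_t(a)\big(u_t(a)-m_t(a)-q_t(a)\big).$$
This is a convex combination. Hence $q_t(a^*)\ge v-2\eta$, and $q_t(b)\le u+2\eta$ for type (T1). For type (T3),
$$q_t(b)\le\eta+\sqrt\mu\sum_k\nu_ke^{-\delta_b\Lambda_k}\le2\eta$$
when $\mu$ is small, because $\delta_b>\tau$. For type (T2) the estimate does not move. Condition 2 now gives the required bounds on $\hat u_t$.

Take $T$ large. By (4) and (9), the process $x_t(b)e^{\delta_b\Lambda_t}$ stopped at $T^*$ is a supermartingale for types (T1) and (T3). For type (T2), (3) gives
$$x_{t+1}(b)\mathbf 1_{\{a_t\ne b\}}\le x_t(b)\big(1+\lambda_tY_t(b)\big).$$
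So the same stopped process is a supermartingale after multiplication by the indicator that $b$ has not been drawn during $[T,t)$. All these processes start at or below $\mu$.

Let $n=\sum_i|\mathcal A_i|$. By (A2) and a union bound, the conditional probability that $T^*<\infty$ is at most
$$n\sqrt\mu+\frac{n}{\eta^2}\sum_{k\ge T}\nu_k^2+\sqrt\mu\sum_{b\text{ of type (T2)}}\ \sum_ke^{-\delta_b\Lambda_k}.$$
The last series converge because $\delta_b>\sigma$. Choosing first $\mu$ small and then $T$ large makes the bound less than one. On $\{T^*=\infty\}$ both conclusions hold. ■

In particular, for the schedule (2) with $\beta<1$, every pure profile with positive payoffs in a noisy game is a limit with positive probability.

**Example 1.** Give each player two actions, with Bernoulli payoffs of means $0.6$ and $0.9$ regardless of the other players. This is a potential game. Let everyone always use $\mathcal L_4$, with
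$$\lambda_t=0.8/(t+2),\qquad\nu_t=(t+2)^{-0.6}.$$
Then (C1) and (C2) hold, and $\lambda_t/\nu_t\to0$. Lemma 1(a) gives $x_t(a)\ge c_0t^{-0.8}$, so every action is played infinitely often by (A1).

However, $G(0.6,0.9)=0.6>\tau=0.5$. With positive probability, all players converge to the dominated action, while their estimates of the better action eventually stay below $0.1$. Thus the convergence of estimates in [17, Theorem 14.1] and of strategies in [17, Theorem 14.3] cannot hold almost surely for the random iterates under the stated assumptions.

### 4.3 Connection with equilibria of the expected game

#### 4.3.1 Potential games

**Theorem 3.** *Let the schedule be regular with $\sigma>0$. If some player uses $\mathcal L_3$ or $\mathcal L_4$, assume also that $\tau>0$. Then $\mathbf x_t$ converges almost surely in every weighted potential game.*

*Proof:* Let $u_i=\mathbb U_i(\cdot,\mathbf x_{-i})$ and define
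$$H_i(\mathbf x)(a)=x_i(a)\big[w_{i,1}\big(u_i(a)-x_i\cdot u_i\big)+\Gamma_i(x_i,u_i)(a)\big],\qquad D(\mathbf x)=\sum_i\operatorname{Var}_{x_i}(u_i).$$
Extend $\Phi$ multilinearly to the ambient space. Each $H_i$ has coordinate sum zero, so the contribution of P$i$ to $\nabla\Phi\cdot H$ is
$$\frac1{\kappa_i}\left[(w_1+w_4)\operatorname{Var}_x(u)+w_3\frac{\operatorname{Cov}_x(u,e^{u/\epsilon})}{x\cdot e^{u/\epsilon}}\right].$$
Since $u$ takes values in $[0,1]$, the covariance is at least $\operatorname{Var}_x(u)/\epsilon$. Also, $|H_i(a)|\le Cx(a)\sum_bx(b)|u(a)-u(b)|$. Hence
$$\nabla\Phi\cdot H\ge c_0D,\qquad|H|\le C\sqrt D.\tag{11}$$

By (4),
$$\mathbf x_{t+1}=\mathbf x_t+\lambda_t\big(H(\mathbf x_t)+d_t+M_t\big).$$
Here $M_t$ is a bounded martingale difference, and
$$|d_t|\le C\lambda_t+C\sum_i\sum_ax_{i,t}(a)|z_{i,t}(a)|,$$
where the outer sum is over the players who use $\mathcal L_3$ or $\mathcal L_4$.

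Choose $\eta>0$ with $2\eta<\sigma$, and also $2\eta<\tau$ if there are such players. Put $\rho_t=e^{-\eta\Lambda_t}$. Regularity and (1) give $\sum\lambda_t^2/\rho_t^2<\infty$, so $\sum\lambda_tM_t/\rho_t$ converges. Summation by parts and (6) then show that, almost surely,
$$\Delta_t:=\sum_{k\ge t}\lambda_k(d_k+M_k)=O(\rho_t).$$

Fix such a path and put $y_t=\mathbf x_t+\Delta_t$ and $D_t=D(\mathbf x_t)$. Then $y_{t+1}=y_t+\lambda_tH(\mathbf x_t)$. Taylor's formula and (11) give, for large $t$,
$$\Phi(y_{t+1})-\Phi(y_t)\ge\lambda_t\big(c_0D_t-C\rho_t\sqrt{D_t}-C\lambda_tD_t\big)\ge\lambda_t\big(\tfrac{c_0}2D_t-C\rho_t^2\big).\tag{12}$$
The negative part is summable by (1). Therefore $\Phi(y_t)$ and $\Phi(\mathbf x_t)$ converge to a common value $L$.

Substitute $x_i(a)=q_i(a)^2$, with $q_i$ on the unit sphere. The potential becomes a polynomial on a product of spheres, and its squared gradient there is $4\sum_i\kappa_i^{-2}\operatorname{Var}_{x_i}(u_i)$. By (A3), there is $\theta\in[\frac12,1)$ such that, for large $t$,
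$$|\Phi(\mathbf x_t)-L|^\theta\le C\sqrt{D_t}.$$

Put $W_t=L-\Phi(y_t)+\rho_t^{2\theta}$, which tends to zero. We have $\rho_t^{2\theta}-\rho_{t+1}^{2\theta}\ge c_0\lambda_t\rho_t^{2\theta}$ and $\rho_t^2=o(\rho_t^{2\theta})$. Thus (12) gives, eventually,
$$W_t-W_{t+1}\ge c_0\lambda_t\big(D_t+\rho_t^{2\theta}\big).$$
In particular, $W_t>0$ for large $t$. Moreover, $W_t\le|\Phi(\mathbf x_t)-L|+C\rho_t$, so $W_t^\theta\le C(\sqrt{D_t}+\rho_t^\theta)$. By concavity,
$$W_t^{1-\theta}-W_{t+1}^{1-\theta}\ge(1-\theta)\frac{W_t-W_{t+1}}{W_t^\theta}\ge c_0\lambda_t\sqrt{D_t}.$$
Summing and using (11), we obtain $\sum|y_{t+1}-y_t|<\infty$. Hence $y_t$ converges, and so does $\mathbf x_t$. ■

#### 4.3.2 Strategically zero-sum games

The *weighted regret* for an action $a$ is $\sum_{k<t}\lambda_k(u_k(a)-v_k)$. The *weighted average* of play is $\bar{\mathbf x}_t=\Lambda_t^{-1}\sum_{k<t}\lambda_k\mathbf x_k$, which is the time average on the clock of the ODE.

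In a strategically zero-sum game, divide the regrets of P1 for $a$ and of P2 for $b$ by $\kappa_1$ and $\kappa_2$, and add them. The result is
$$\Lambda_t\big[A(a,\bar x_{2,t})-A(\bar x_{1,t},b)\big].$$
So if all weighted regrets are bounded above, then $\bar{\mathbf x}_t$ approaches the set of equilibria.

**Theorem 4.** *Let the schedule be regular, and consider a player with $w_3=0$ whose largest expected payoff is $\bar v$. Assume that $p\bar v<\sigma$, and also that $p\bar v<\tau$ if $w_4>0$. Then, almost surely,*
$$\log x_t(a)-p\sum_{k<t}\lambda_k\big(u_k(a)-v_k\big)$$
*converges for each of her actions. In particular, her weighted regrets are bounded above.*

*Proof:* We have $f_t(a)\ge-p\bar v-w_4\sum_bx_t(b)|z_t(b)|$. By Lemma 1(a) and (6), $x_t(a)\ge e^{-\delta\Lambda_t}$ eventually for every $\delta>p\bar v$. Choose $\delta<\sigma$, with $\delta<\tau$ if $w_4>0$. Then Lemma 1(b) applies, and
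$$g_t(a)=p\big(u_t(a)-v_t\big)+w_4\big(z_t(a)-x_t\cdot z_t\big).$$
By (6) and (7), the last term is absolutely summable against $\lambda_t$. ■

### 4.4 The exact threshold

**Theorem 5.** *Fix the players' weights and temperatures and a regular schedule. The following are equivalent, where (ii)–(iv) refer to all initial conditions.*

*(i) Every player satisfies (C3).*

*(ii) In every game, the probability that $\mathbf x_t$ converges to a point that is not an equilibrium is zero.*

*(iii) In every weighted potential game, $\mathbf x_t$ converges almost surely to an equilibrium.*

*If $N=2$ and each player uses only $\mathcal L_1$ or only $\mathcal L_4$ when active, these are also equivalent to:*

*(iv) In every noisy strategically zero-sum game, $\bar{\mathbf x}_t$ approaches the set of equilibria almost surely.*

*If no player uses $\mathcal L_1$, then (i) and (ii) are equivalent for every schedule, regular or not.*

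*Proof:* Assume (i), and let $0\le v<u\le1$. Since $F$ is strictly increasing, $F(v)<F(1)\le\sigma$. Either $w_1>0$ or $\psi$ is strictly increasing, so
$$G(v,u)=\psi(v)-w_1(u-v)<\psi(1)\le\tau.$$
Theorem 1 therefore gives (ii). Condition (C3) implies the hypotheses of Theorem 3, so (iii) follows. In the setting of (iv) we have $\bar v<1$, and (C3) implies the hypotheses of Theorem 4 for both players.

Conversely, suppose that P$i$ violates (C3). As $v\to1$ with $v<u<1$, we have $F(v)\to w_1+\psi(1)$ and $G(v,u)\to\psi(1)$. We can therefore choose $v<u<1$ satisfying (T2) or (T3).

Give P$i$ two actions with Bernoulli payoffs of means $v$ and $u$. Give every other player two actions with Bernoulli payoffs of means $1/2$ and $1/4$. Each payoff depends only on the player's own action. The game is noisy, has potential $\sum_j\mathbb U_j$, and is strategically zero-sum when $N=2$. By Theorem 2, with positive probability $\mathbf x_t$ converges to a profile at which P$i$ uses her strictly dominated action. Thus (ii), (iii) and (iv) all fail.

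The proof of the equivalence of (i) and (ii) used only Theorems 1 and 2, which gives the last statement. ■

For the schedule (2), condition (C3) says that $\beta=1$ and
$$c\big[w_1+w_3(1-e^{-1/\epsilon})+w_4\big]\le1,\qquad c\big[w_3(1-e^{-1/\epsilon})+w_4\big]\le1-\alpha.\tag{13}$$
Table 2 gives the pure cases. The boundary values belong to the safe region.

**Table 2. Safe rates $\lambda_t\sim c/t$, $\nu_t\sim t^{-\alpha}$ for players who are always active**

| Scheme | Condition |
|---|---|
| $\mathcal L_1$ | $c\le1$ |
| $\mathcal L_3$ | $c(1-e^{-1/\epsilon})\le1-\alpha$ |
| $\mathcal L_4$ | $c\le1-\alpha$ |

Different schemes are limited by different inequalities in (13). A hybrid can take advantage of this.

**Corollary 1.** *Let all players be always active, with $\epsilon=1$, and use (2) with $\beta=1$, $c=1.2$ and $\alpha=0.6$. Under each of the three pure schemes, some potential game has a strictly dominated limit with positive probability. Under the hybrid with $w_1=w_3=\frac12$, play converges almost surely to an equilibrium in every weighted potential game.*

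*Proof:* Each condition in Table 2 fails. For the hybrid, the left sides in (13) are $0.979\ldots<1$ and $0.379\ldots<0.4$. ■

The threshold also limits the speed of learning.

**Corollary 2.** *Suppose that a player with $w_1=0$ satisfies (C3) under a regular schedule. Then, in every game and for each of her actions,*
$$\liminf_{t\to\infty}\frac{\log x_t(a)}{\log t}\ge-\frac12\qquad\text{almost surely}.$$

*Proof:* Since $f_t(a)\ge-\psi(1)$, Lemma 1(a) gives $x_t(a)\ge c_0e^{-\psi(1)\Lambda_t}$. For $0<\delta<\psi(1)\le\tau$, regularity and (C1) give
$$e^{\delta\Lambda_t}\le1+C\sum_{k<t}\lambda_ke^{\delta\Lambda_k}\le C+C\sum_{k<t}\nu_k\le C\sqrt t.$$
Now let $\delta\uparrow\psi(1)$. ■

## 5 SECURITY APPLICATION

In the security game of [17], an administrator P1 chooses high or low protection, $H$ or $L$. An intruder P2 chooses a strong or weak attack, $S$ or $W$. We take both players to be always active. We replace each payoff $U$ of that game by a Bernoulli variable with mean $(U+3)/6$, which gives the following expected game.

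| | $S$ | $W$ |
|---|---|---|
| $H$ | $4/6,\ 2/6$ | $4/6,\ 3/6$ |
| $L$ | $1/6,\ 4/6$ | $5/6,\ 3/6$ |

The game is strategically zero-sum, because $\mathbb U_1+2\mathbb U_2$ is a sum of a function of $a_1$ and a function of $a_2$. Its unique equilibrium has $x_1(H)=1/2$ and $x_2(S)=1/4$.

**Proposition 1.** *Let both players use $\mathcal L_4$ with a regular schedule.*

*(a) If $\tau<2/3$, then $\mathbf x_t\to(H,W)$ with positive probability. The same holds for $(L,W)$, $(H,S)$ and $(L,S)$ if $\tau$ is below $1/2$, $1/3$ and $1/6$, respectively.*

*(b) If $\tau>2/3$, then $\bar{\mathbf x}_t$ converges to the equilibrium almost surely.*

*Proof:* Here $F(v)=G(v,u)=v$. At each pure profile, one player is playing a strict best response. The other has payoff $2/3$, $1/2$, $1/3$ or $1/6$, in the order listed in (a). Theorem 2 gives (a).

Let $\tau>2/3$. Theorem 1 excludes every pure limit. The intruder has $\bar v=2/3$, so Theorem 4 applies to him. If the administrator's strategy converged to a pure action, Theorem 4 would force the intruder's strategy to converge to his best response. That would give a pure limit. Hence, almost surely, $\limsup x_{1,t}(b)>0$ for both actions $b$ of the administrator.

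For the administrator, Lemma 1(b) and (6) give
$$\log x_t(b)=\sum_{k<t}\lambda_k\big(u_k(b)-v_k\big)+\sum_{k<t}\lambda_kz_k(b)+O(1).\tag{14}$$
Her payoffs satisfy $u_k(b)-v_k\ge-1/2$. Fix $\delta\in(1/2,\tau)$, and choose a large time $t_1$ with $x_{t_1}(b)\ge c_0$.

Suppose that $t_2>t_1$ is the first later time at which $x_{t_2}(b)<e^{-\delta\Lambda_{t_2}}$. By (7) and (14),
$$\log x_{t_2}(b)\ge\log c_0-\tfrac12(\Lambda_{t_2}-\Lambda_{t_1})-C,$$
where $C$ does not depend on $t_1$ or $t_2$. For large $t_1$, the right side exceeds $-\delta\Lambda_{t_2}$, a contradiction.

Thus $x_t(b)\ge e^{-\delta\Lambda_t}$ eventually. By (7) and (14), the administrator's weighted regrets are bounded above. The observation preceding Theorem 4 completes the proof. ■

For rates $c/t$ and $t^{-\alpha}$, the transition occurs at $c=\frac32(1-\alpha)$. When $c>6(1-\alpha)$, the administrator can settle on low protection against a permanent strong attack, because she never corrects her low estimate of $H$.

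## 6 CONCLUSIONS AND FUTURE WORKS

For regular schedules, we have found exactly when imitative hybrid learning converges almost surely to an equilibrium in all weighted potential games. The condition $\lambda_t/\nu_t\to0$ is not sufficient. When estimates drive the strategies, this ratio must decay exponentially in $\Lambda_t$, with exponent at least $\psi(1)$.

Several questions remain. Theorems 1 and 2 leave open the equality cases for an individual game, and they do not decide which mixed points are attained. We have shown that lock-in has positive probability but have not estimated that probability. Rates indexed by the players' own activity counts, and hybrid weights that change over time, are also outside the present analysis.

## Appendix: Standard Facts

Facts (A1) and (A2) can be found in [6, 13]. Fact (A3) is the Łojasiewicz gradient inequality [11], combined with compactness.

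**(A1)** Let $\zeta_t$ be square integrable and $\mathcal F_{t+1}$-measurable. Almost surely on $\{\sum\mathbb E_t\zeta_t^2<\infty\}$, both $\sum\zeta_t^2$ and $\sum(\zeta_t-\mathbb E_t\zeta_t)$ converge. Events $E_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum\mathbb P(E_t\mid\mathcal F_t)=\infty\}$.

**(A2)** A nonnegative supermartingale starting at or below $\mu$ ever exceeds $K$ with probability at most $\mu/K$. A martingale starting at zero, with total variance at most $V$, ever exceeds $\eta$ in absolute value with probability at most $V/\eta^2$.

**(A3)** Let $\phi$ be real analytic on a compact real analytic Riemannian manifold, and let $L\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that $|\phi-L|^\theta\le C|\nabla\phi|$ wherever $|\phi-L|<\eta$.
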